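\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Ch}{\mathrm{Ch}}
\allowdisplaybreaks

\begin{document}
\title{\bf How Many Counterfactual Worlds Are Needed to Apportion Causal Responsibility among Active Risk Factors?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple way to apportion responsibility for an adverse outcome is to divide it equally among the causally active risk factors. For two binary factors, the resulting average responsibility is identified by the incidence rates under no confounding and monotonicity. This paper asks how many potential outcomes must be known jointly when there are $K$ factors. We show that the answer is exactly $\binom{K}{\lfloor K/2\rfloor}-1$. We then study what can be learned from less. For $K\ge3$, the incidence rates leave sharp bounds of worst-case width $2/3-1/K$. When every $m$ potential outcomes have a known joint distribution and the factors are numerous, the worst-case width is asymptotic to $1/(2\log_2m)$, and no other rule based only on the set of active factors does better to first order. We also obtain the minimax estimation error, with its leading constant, when each of $n$ individuals is observed under $m$ exposure combinations. A three-factor lung cancer example illustrates the results.
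\end{abstract}

\noindent\textbf{Keywords:} Attribution analysis; Causal responsibility; Causes of effects; Cross-world distributions; Partial identification.

\section{Introduction}
\label{sec:intro}

A patient who falls ill after exposure to several hazards may ask how much of the harm is due to each. \citet{luo2026a} answer this question for two binary risk factors, such as smoking and asbestos in lung cancer. They assign shares within each latent causal type and then average over types. Their basic rule, the active-only rule, divides responsibility equally among the causally active factors. Under no confounding and monotonicity, the distribution of types involves one unidentified joint probability of two potential outcomes, and this probability cancels from the average. Suppose now that the patient was also exposed to radon, or to $K$ hazards in all. What remains of the cancellation?

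We make this question precise by grading the evidence. Incidence rates describe one potential outcome, or one \emph{world}, at a time. An ideal two-period crossover study describes two worlds at a time. In general, we call the joint distribution of $m$ potential outcomes an $m$-world distribution. We ask how large $m$ must be for these distributions to identify the average responsibility, and how wide the sharp bounds can be when $m$ is smaller.

Work on causes of effects has mostly used single-world information \citep{tian2000,lu2023}, as do the recent sharp bounds of \citet{shu2026}. For two exposures, \citet{luo2026b} recover the whole distribution of types from a model for a secondary outcome. \citet{wuwang2026} classify estimands by whether they require marginal or joint distributions, and \citet{gilligan2025} show that identifying all two-way counterfactuals need not identify higher-order ones. For any number of factors, the Shapley value gives an apportionment computable from incidence rates \citep{cox1985,eide1995}, but it agrees with the active-only rule only when $K\le2$. Mathematically, the closest work is on approximate inclusion--exclusion, which determines how well the probability of a union of events is fixed by their $m$-wise intersections \citep{linial1990,kahn1996}. To our knowledge, the amount of cross-world information that an apportionment rule requires has not been studied.

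In this paper, we determine that amount for the active-only rule. Point identification requires exactly $\binom{K}{\lfloor K/2\rfloor}-1$ worlds, one fewer than is needed to recover the entire distribution of types. The two-factor cancellation thus persists for every $K$, but it always saves a single world. Approximate identification behaves differently: a given precision is reached with a number of worlds that does not grow with $K$. The worst-case width is asymptotic to $1/(2\log_2m)$, and in this respect equal division is optimal among rules that depend only on the active set. A similar law governs estimation from finite samples.

Table~\ref{tab:intro} shows what is at stake with three factors. Its two populations have the same incidence rate under each of the eight exposure combinations. For a patient exposed to all three hazards, smoking bears $64\%$ of the responsibility in the first population and $32\%$ in the second. No factorial trial that observes each individual once can decide whether smoking bears more than half.

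\begin{table}[h]
\centering
\caption{Two synthetic populations with identical incidence rates. Each consists of $95\%$ immune individuals, $0.2\%$ doomed individuals, and $2.4\%$ of each listed type.}
\label{tab:intro}
\small
\begin{tabular}{clc}
\toprule
Population & Cancer occurs exactly under & (Smoking, Asbestos, Radon)\\
\midrule
I & (a) smoking & $(64\%,16\%,16\%)$\\
 & (b) at least two of the three exposures & \\
\addlinespace
II & (a) smoking, or both asbestos and radon & $(32\%,32\%,32\%)$\\
 & (b) smoking together with asbestos or radon & \\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Definitions}
\label{sec:setup}

\subsection{Setup and Motivating Examples}

Let $N=\{1,\dots,K\}$ index $K\ge2$ binary risk factors, none of which affects another. Let $X\subseteq N$ be the set of factors present and $Y$ a binary outcome. For $S\subseteq N$, let $Y_S$ be the potential outcome when exactly the factors in $S$ are present. We assume $Y=Y_X$ and write $\xi_S=\pr(Y_S=1)$, with $\xi_N>0$. The evidence is $\Ev=(X=N,Y=1)$. A patient with fewer exposures is covered by replacing $N$ with the set of factors present. We use the $K$-factor forms of the two assumptions of \citet{luo2026a} throughout.

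\begin{assumption}[No Confounding]
\label{a1}
$X$ is independent of $(Y_S:S\subseteq N)$, and each value of $X$ has positive probability.
\end{assumption}

\begin{assumption}[Monotonicity]
\label{a2}
$Y_S\le Y_{S'}$ almost surely whenever $S\subseteq S'$.
\end{assumption}

For a nonempty family $F$ of subsets of $N$, define
\[
\nu_F=\pr(Y_S=1\text{ for all }S\in F).
\]
Knowing all $m$-world distributions amounts to knowing $\nu_F$ for $|F|\le m$. Assumption~\ref{a1} supplies the case $m=1$. Larger $m$ needs a richer design or further assumptions.

\begin{example}[Repeated Challenge]
\label{ex1}
A patient has a reversible reaction to a combination of drugs. If responses are stable and there is no carry-over, challenging the patient with $m$ subcombinations reveals $m$ potential outcomes.
\end{example}

\begin{example}[Replay]
\label{ex2}
A software job fails after $K$ changes are deployed together. The job can be rerun on the same input with any subset of the changes. A budget of $m$ reruns per failed job gives $m$-world information about the population of failures.
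\end{example}

All logarithms are to base two. We write $W_k=\binom{k}{\lfloor k/2\rfloor}$, and $\I\{\cdot\}$ for an indicator.

\subsection{Causal Types and Active Factors}

The causal type $T$ is the monotone function $S\mapsto Y_S$. The immune type is identically zero and the doomed type is identically one. Let $\Ty$ be the set of monotone types $t$ with $t(N)=1$, that is, all but the immune type. Let $\pi$ be the distribution of $T$ given $\Ev$. Under Assumptions~\ref{a1} and~\ref{a2}, the population distribution of $T$ is the mixture of $\pi$ and the immune type with weights $\xi_N$ and $1-\xi_N$. Every distribution $\pi$ on $\Ty$ is possible.

An apportionment rule specifies shares $R_j(t)\ge0$ with $\sum_jR_j(t)\le1$, the remainder going to the background. We set $R_j=0$ on the immune type. The average causal responsibility of factor $j$ is
\[
R_j(\Ev)=\sum_{t\in\Ty}R_j(t)\,\pi(t).
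\]
Factor $j$ is \emph{active} for $t$ if $t(S\cup\{j\})>t(S)$ for some $S$. Equivalently, it is a necessary element of some sufficient set \citep{wright1985}. Let $A(t)$ be the set of active factors.

An \emph{active-set rule} has the form $R_j(t)=\phi_j(A(t))$, where $\phi_j(B)=0$ for $j\notin B$ and $\sum_j\phi_j(B)=1$ for $B\ne\emptyset$. Examples are division in proportion to fixed weights, and full responsibility for the last active factor in a fixed order. Our main object is the \emph{active-only rule}
\begin{equation}
\label{eq:rule}
\phi_j(B)=1/|B|\qquad(j\in B).
\end{equation}
For $K=2$, this is Assumption~3 of \citet{luo2026a}.

\subsection{Cross-World Order and Worst-Case Width}

Two distributions on $\Ty$ are \emph{$m$-equivalent} if they give the same joint distribution to $t(S_1),\dots,t(S_m)$ for all $S_1,\dots,S_m$. As the distribution of types ranges over an equivalence class, $R_j(\Ev)$ ranges over an interval. Its endpoints are the sharp bounds given the $m$-world distributions.

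The \emph{worst-case width} of a rule is the greatest length of this interval over all classes and all $j$. We denote it by $w_K(m)$ for the active-only rule. The \emph{cross-world order} of a rule is the least $m\ge1$ for which its worst-case width is zero. Theorem~1 of \citet{luo2026a} says that the active-only rule has order one when $K=2$.

\section{Point Identification from Several Worlds}
\label{sec:ident}

We first extend the two-factor balance condition. An \emph{antichain} is a nonempty family $F$ of subsets of $N$, none containing another. Let $t_F$ be the type whose minimal sufficient sets are the members of $F$. For $G\subseteq F$, let $t_F^G$ be the type obtained from $t_F$ by changing its values on the members of $G$ to zero; it is still monotone. Define the \emph{imbalance}
\[
\beta_j(F)=\sum_{G\subseteq F}(-1)^{|G|}R_j(t_F^G).
\]

\begin{theorem}[Higher-Order Balance]
\label{thm:balance}
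Under Assumptions~\ref{a1} and~\ref{a2}, every rule satisfies
\[
R_j(\Ev)=\frac1{\xi_N}\sum_F\beta_j(F)\,\nu_F,
\]
where the sum is over antichains. The rule has order at most $m$ if and only if $\beta_j(F)=0$ for all $j$ and all antichains with $|F|>m$.
\end{theorem}

Theorem~\ref{thm:balance} is an application of M\"obius inversion \citep{rota1964}, and its case $m=1$ corresponds to the transfer axiom of \citet{dubey1975}. When $K=2$, the only antichain with two members is $\{\{1\},\{2\}\}$. Its imbalance is the share under the parallel and synergistic types minus the share under the two single-factor types, so we recover the balance condition of \citet{luo2026a}.

The largest antichains have $W_K$ members \citep{sperner1928}. Hence $W_K$ worlds identify every rule, and with it the whole distribution $\pi$, while fewer worlds do not. The next theorem shows how much the active-only rule saves.

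\begin{theorem}[Order of the Active-only Rule]
\label{thm:order}
Under Assumptions~\ref{a1} and~\ref{a2}, the following hold for every $K\ge2$.

(i) A rule that is symmetric under relabelling of the factors, and whose shares sum to one on every nonconstant type, has order at most $W_K-1$.

(ii) The active-only rule has order exactly $W_K-1$.
\end{theorem}

Theorem~\ref{thm:order} explains the two-factor cancellation. The largest antichains are invariant under relabelling, so symmetry and complete apportionment force their imbalances to vanish. For $K=2$, this removes the only cross-world term. For $K=3,4,5,6$, the order is $2,5,9,19$.

For three factors, there is a short identification formula. Let
\[
\mathrm{Sh}_j=\frac1{\xi_N}\sum_{S\not\ni j}\frac{|S|!\,(K-|S|-1)!}{K!}\,(\xi_{S\cup\{j\}}-\xi_S)
\]
be the Shapley apportionment. For $\{j,a,b\}=\{1,2,3\}$, put $\kappa_j=E(2Y_jY_{ab}+Y_aY_b+Y_{ja}Y_{jb}-Y_j)$, where subscripts list the factors present. Then
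\begin{equation}
\label{eq:three}
R_j(\Ev)=\mathrm{Sh}_j-\frac{\kappa_j-(\kappa_1+\kappa_2+\kappa_3)/3}{2\xi_N}.
\end{equation}

\section{Sharp Bounds and Estimation with Fewer Worlds}
\label{sec:bounds}

\subsection{Sharp Bounds from Incidence Rates}

A large order would matter little if the bounds were always narrow. We first consider the usual situation, in which only the incidence rates are known.

\begin{theorem}[Width with One World]
\label{thm:one}
Under Assumptions~\ref{a1} and~\ref{a2}, $w_K(1)=2/3-1/K$ for every $K\ge3$.
\end{theorem}

The worst-case width therefore jumps from zero to one third when a third factor is added. The extremal incidence rates are compatible with any responsibility between $1/K$ and $2/3$ for one of the factors.

\subsection{Sharp Bounds from Cross-World Distributions}

Our main result covers the whole range between one world and point identification.

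\begin{theorem}[Width with $m$ Worlds]
\label{thm:width}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold.

(i) There are absolute constants $c,C>0$ such that, for all $K\ge3$ and $1\le m\le W_K-2$,
\[
\frac{c\,\exp(-Cm^2/W_K)}{\log(2m)}\;\le\;w_K(m)\;\le\;\frac{C\,\exp(-cm^2/W_K)}{\log(2m)}.
\]

(ii) As $m\to\infty$, uniformly over $K\ge3\log m$,
\begin{equation}
\label{eq:law}
w_K(m)=\frac1{2\log m}+O\!\left\{\frac{\log\log m}{(\log m)^2}\right\}.
\end{equation}

(iii) In the same regime, the right side of \eqref{eq:law} is a lower bound for the worst-case width of every active-set rule.
\end{theorem}

Theorems~\ref{thm:order} and~\ref{thm:width} describe three stages. Up to about $W_K^{1/2}$ worlds, the width falls like $1/\log m$, however many factors there are. Beyond that point it falls at a Gaussian rate in $m$, and it reaches zero at $m=W_K-1$. With many factors, a small width $\varepsilon$ requires $2^{\{1+o(1)\}/(2\varepsilon)}$ worlds. By part (iii), unequal weights or priorities cannot lower this exponent.

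The logarithm has a simple source. A type with more than $k$ active factors gives each of them less than $1/k$, so such types need not be resolved to obtain width $1/k$. For a type with $k$ active factors, the activity of one factor may show in just one of about $2^k$ contexts. Detecting a union of $2^k$ events takes about $2^{k/2}$ worlds, which gives $k\approx2\log m$. This square root, like the Gaussian factor, comes from approximate inclusion--exclusion \citep{linial1990,kahn1996}. The main task in the upper bound is to locate the unknown active set at a cost free of $K$. We do so with a random search whose transition probabilities are low-degree polynomials in the potential outcomes.

\subsection{Estimation from a Finite Sample}

Theorem~\ref{thm:width} treats the $m$-world distributions as known. Suppose instead that $n$ individuals are drawn independently from $\pi$, as in Examples~\ref{ex1} and~\ref{ex2}. Each may be observed under at most $m$ exposure combinations, chosen adaptively and possibly at random. For the active-only rule, define the minimax error
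\[
\rho_K(n,m)=\inf\,\sup_\pi\,\max_j\,E\bigl|\widehat R_j-R_j(\Ev)\bigr|,
\]
where the infimum is over all such designs and all estimators.

\begin{theorem}[Minimax Error]
\label{thm:minimax}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and let $M=m\min(m,\log n)$. As $m\to\infty$, uniformly over $n\ge(\log m)^4$ and $3\log m\le K\le2^{m/(5\log m)}$,
\[
\rho_K(n,m)=\frac1{2\log M}+O\!\left\{\frac{\log\log m}{(\log m)^2}\right\}.
\]
The right side is also a lower bound for the minimax error of every active-set rule.
\end{theorem}

Theorem~\ref{thm:minimax} shows that additional individuals are a poor substitute for additional worlds. A sample of size $(\log m)^4$ already attains an error of about $1/(2\log m)$. A sample of size $2^m$ attains about $1/(4\log m)$, which is half the width in \eqref{eq:law}, and larger samples give no further first-order gain. Unlimited recruitment can therefore at most halve the error.

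\section{Smoking, Asbestos and Radon: Numerical Examples}
\label{sec:numerical}

\subsection{Scenario I: Three Risk Factors}

Label smoking, asbestos and radon by $1$, $2$ and $3$. Both synthetic populations in Table~\ref{tab:intro} have
\[
\xi_\emptyset=\xi_2=\xi_3=0.2\%,\qquad \xi_1=\xi_{23}=2.6\%,\qquad \xi_{12}=\xi_{13}=\xi_{123}=5\%.
\]
The doomed type accounts for an identified $4\%$ of the fully exposed patients. Applying Theorem~\ref{thm:one} to the other $96\%$ limits the width to $32\%$. The two populations attain this width, so the sharp bounds for smoking are $[32\%,64\%]$. The Shapley apportionment equals $64\%$ and lies at the upper endpoint.

These rates force $Y_2=Y_3=Y_\emptyset$ and $Y_{12}=Y_{13}=Y_{123}$. The only unknown in \eqref{eq:three} is then $\nu=\pr(Y_1=1,Y_{23}=1)$, and
\[
R_1(\Ev)=0.64-\frac{2(\nu-\xi_\emptyset)}{3\xi_{123}},\qquad 0.2\%\le\nu\le2.6\%.
\]
Smoking bears more than half of the responsibility exactly when $\nu<1.25\%$.

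\subsection{Scenario II: More Risk Factors}

Table~\ref{tab:K} evaluates Theorems~\ref{thm:order} and~\ref{thm:one}. With six factors, the incidence rates can leave half of the unit interval undecided. With ten factors, two populations can agree on every joint distribution of $250$ potential outcomes and still have different average responsibilities.

\begin{table}[h]
\centering
\caption{Information required by the active-only rule.}
\label{tab:K}
\begin{tabular}{lccccccc}
\toprule
Number of factors $K$ & 2&3&4&5&6&8&10\\
\midrule
Cross-world order &1&2&5&9&19&69&251\\
Worst-case width $w_K(1)$ &$0\%$&$33.3\%$&$41.7\%$&$46.7\%$&$50.0\%$&$54.2\%$&$56.7\%$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For two risk factors, equal division among active factors coincides with the Shapley apportionment. For more factors, an analyst must choose between them, and our results quantify the statistical side of this choice. The Shapley apportionment needs only incidence rates, but its shares depend on how the active factors combine. Equal division depends only on which factors are active, but it needs exponentially many worlds for point identification, and its bounds at first narrow only logarithmically.

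The results concern the worst case over monotone populations. Particular incidence rates, or knowledge that few factors are active in any one patient, can give much narrower bounds. Two questions remain. First, we have not determined the exact second-order terms in Theorems~\ref{thm:width} and~\ref{thm:minimax}, and these terms may be substantial for moderate $m$. Second, our upper bounds use monotonicity to test all remaining factors at once by switching them on together. It would be useful to know which weaker assumptions still give a width that is uniform in $K$.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Section~\ref{s:exact} proves the exact results. Sections~\ref{s:upper} and~\ref{s:lower} develop the tools for the upper and lower bounds, and Sections~\ref{s:width} and~\ref{s:minimax} prove Theorems~\ref{thm:width} and~\ref{thm:minimax}.

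We use the following classical facts. An antichain in a $k$-element set has at most $W_k$ members, with equality only for the family of all subsets of size $\lfloor k/2\rfloor$ or of size $\lceil k/2\rceil$ \citep{sperner1928}. The subsets of a $k$-element set can be partitioned into $W_k$ chains \citep{debruijn1951}. We have $W_0=1$ and, for $k\ge1$,
\[
2^k/(k+1)\le W_k\le2^{k-1},\qquad 3/2\le W_{k+1}/W_k\le2.
\]
Markov's inequality states that a polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/L)\max|p|$ on $[0,L]$. We write $\Ch_d$ for the Chebyshev polynomial of degree $d$.

A \emph{polynomial in the type} is a polynomial in the variables $t(S)$. If its degree is at most $m$, its mean is the same under $m$-equivalent distributions. Hence, if $p$ is such a polynomial and $R_j-p$ takes values on $\Ty$ in an interval of length $w$, the sharp bounds for $R_j(\Ev)$ have width at most $w$. This link with polynomial approximation is standard \citep{linial1990,bogdanov2016}.

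\subsection{Proofs of Theorems~\ref{thm:balance}--\ref{thm:one}}
\label{s:exact}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
The map $F\mapsto t_F$ is a bijection from antichains to $\Ty$. The functions $u_F(t)=\prod_{S\in F}t(S)=\I\{t\ge t_F\}$ vanish at the immune type and, by triangularity, form a basis of the functions on $\Ty$. For antichains $F,F'$ and $G\subseteq F'$, we have $t_{F'}^G\ge t_F$ exactly when $t_{F'}\ge t_F$ and $G\subseteq\{S\in F':t_F(S)=0\}$. The last set is empty exactly when $t_F\ge t_{F'}$. Therefore
\[
\sum_{G\subseteq F'}(-1)^{|G|}u_F(t_{F'}^G)=\I\{F=F'\},
\]
and so $R_j=\sum_F\beta_j(F)u_F$. Since $u_F$ has mean $\nu_F/\xi_N$ under $\pi$, this proves the formula and the sufficiency of the balance condition.

Conversely, let $|F|>m\ge1$. Then $N\notin F$, so every $t_F^G$ lies in $\Ty$. Draw $G$ uniformly from the even subsets of $F$, or uniformly from the odd subsets. In both cases the values of $t_F^G$ outside $F$ are those of $t_F$, and any $|F|-1$ of the values on $F$ are independent fair bits. The two distributions are thus $m$-equivalent. Their means of $R_j$ differ by $2^{1-|F|}\beta_j(F)$, which proves necessity.
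\end{proof}

Let $B\subseteq N$ have $k\ge2$ elements, and let $1\le h\le k-1$. A \emph{$(B,h)$-layer type} depends only on $S\cap B$, equals zero when $|S\cap B|<h$, and equals one when $|S\cap B|>h$. Any assignment of values to the $h$-subsets of $B$ defines such a type in $\Ty$.

\begin{lemma}
\label{lem:layer}
For $i\in B$, the layer type $\theta_i(S)=\I\{|(S\cap B)\setminus\{i\}|\ge h\}$ has active set $B\setminus\{i\}$. Every $(B,h)$-layer type other than the $\theta_i$ has active set $B$.
\end{lemma}

\begin{proof}
The first claim holds because $1\le h\le k-1$. Suppose that $i\in B$ is inactive for a layer type $t$, and let $S$ be an $h$-subset of $B$. If $i\in S$, then $t(S)=t(S\setminus\{i\})=0$. Otherwise $t(S)=t(S\cup\{i\})=1$. Hence $t=\theta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(i) An antichain $F$ of size $W_K$ consists of all $h$-subsets of $N$ for some $1\le h\le K-1$. By symmetry, $\beta_j(F)$ does not depend on $j$. All the types $t_F^G$ are nonconstant, so $\sum_j\beta_j(F)=\sum_G(-1)^{|G|}=0$. Thus $\beta_j(F)=0$, and Theorem~\ref{thm:balance} applies.

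(ii) Let $h=\lfloor K/2\rfloor$. Fix an $h$-subset $S_0$ and a factor $j\notin S_0$, and let $F$ consist of the other $W_K-1$ subsets of size $h$. Every $(h+1)$-set contains a member of $F$, so the $t_F^G$ are exactly the $(N,h)$-layer types that vanish at $S_0$. These include $\theta_i$ exactly when $i\in S_0$. By Lemma~\ref{lem:layer}, $R_j$ equals $1/(K-1)$ at these $h$ types and $1/K$ at the others. Each of the $h$ types has $|G|=\binom{K-1}{h-1}-1$, so they enter $\beta_j(F)$ with the same sign. Hence
\[
|\beta_j(F)|=h\left(\frac1{K-1}-\frac1K\right)\ge\frac1{2K}.
\]
The order is at least $W_K-1$ by Theorem~\ref{thm:balance}, and (i) gives equality.
\end{proof}

The even and odd distributions for this antichain also give
\begin{equation}
\label{eq:tiny}
w_K(m)\ge2^{1-W_K}/K\qquad(1\le m\le W_K-2).
\end{equation}

\begin{proof}[Proof of \eqref{eq:three}]
The Shapley apportionment is linear in the incidence rates, so it is the $\pi$-average of the Shapley values of the types. When $K=3$, the Shapley value agrees with \eqref{eq:rule} except at the types ``$j$ or ($a$ and $b$)'' and ``$j$ and ($a$ or $b$)'', because every other type is symmetric in its active factors. At these two types it gives $2/3$ to $j$ and $1/6$ to each other factor. Let $J_j$ indicate that $T$ is one of them. Then
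\[
R_j(\Ev)-\mathrm{Sh}_j=-E\{J_j-(J_1+J_2+J_3)/3\}/(2\xi_N).
\]
By monotonicity,
\begin{align*}
J_j&=Y_jY_{ab}(1-Y_a)(1-Y_b)+Y_{ja}Y_{jb}(1-Y_j)(1-Y_{ab})\\
&=2Y_jY_{ab}+Y_aY_b+Y_{ja}Y_{jb}-Y_j+\{Y_1Y_2Y_3-Y_{12}Y_{13}Y_{23}-Y_1Y_2-Y_1Y_3-Y_2Y_3\}.
\end{align*}
The term in braces does not depend on $j$ and cancels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By symmetry, take $j=1$. Put $D(t)=t(\{1\})-t(N\setminus\{1\})$ and $f(t)=R_1(t)-D(t)/3+t(\emptyset)/3$. For the upper bound, it suffices to show that $1/K\le f\le2/3$ on $\Ty$. The doomed type has $f=1/3$. Every other type has $t(\emptyset)=0$ and $t(N)=1$, and there are three cases.
\begin{itemize}
\item If $D=1$, then $t(S)=\I\{1\in S\}$ and $f=2/3$.
\item If $D=0$, factor $1$ is active in the context $\emptyset$ or $N\setminus\{1\}$. It is not the only active factor, since that would give $D=1$. Thus $1/K\le f\le1/2$.
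\item If $D=-1$, then $R_1\le1/3$. Indeed, if $A(t)\subseteq\{1,v\}$ for some $v\ne1$, then $t(\{v\})=1$ and $t(\{1\})=0$, so factor $1$ is inactive. Thus $1/3\le f\le2/3$.
\end{itemize}

For the lower bound, draw a pair $\{a,b\}$ uniformly from $N\setminus\{1\}$. Let $\pi$ be the equal mixture of the type $\I\{1\in S\}$ and the random type $\I\{|S\cap\{1,a,b\}|\ge2\}$, so that $R_1(\Ev)=2/3$. Write $s=|S\setminus\{1\}|$, and let $f_0(s)=\pr(a\in S\text{ and }b\in S)$ and $f_1(s)=\pr(a\in S\text{ or }b\in S)$. The mean of $t(S)$ under $\pi$ is $f_0(s)/2$ if $1\notin S$, and $\{1+f_1(s)\}/2$ if $1\in S$.

The functions $f_0$ and $f_1$ are the distribution functions of variables $H_0$ and $H_1$ on $\{1,\dots,K-1\}$. Let $\pi'$ be the equal mixture of the random types $\I\{1\in S\text{ or }s\ge H_0\}$ and $\I\{1\in S\text{ and }s\ge H_1\}$. Each $t(S)$ has the same mean under $\pi'$ as under $\pi$. Under $\pi'$ all factors are always active, so $R_1(\Ev)=1/K$.
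\end{proof}

\subsection{A Polynomial Search for the Active Set}
\label{s:upper}

In this section $R_j$ is the active-only rule. Finding relevant variables one at a time by binary search is a familiar device in learning theory \citep{blum1995,damaschke2000}, as is the use of chain partitions for monotone functions \citep{hansel1966}. We express such a search by polynomials whose degree does not depend on $K$.

For each $B\subseteq N$, fix a partition of the subsets of $B$ into $W_{|B|}$ chains, and write $U=N\setminus B$. Given $t$, call a chain \emph{flagged} if it contains a set $S$ with $t(S)\ne t(S\cup U)$. Let $Z_B(t)$ be the number of flagged chains.

\begin{lemma}
\label{lem:flag}
We have $Z_B(t)=0$ if and only if $A(t)\subseteq B$. For each chain $\Gamma$ and each $v\in U$, there is a polynomial $y_{\Gamma,v}$ of degree at most two, with values in $\{0,1\}$ on $\Ty$, such that
\[
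\sum_{v\in U}y_{\Gamma,v}(t)=\I\{\Gamma\text{ is flagged}\},\qquad y_{\Gamma,v}(t)=1\ \Longrightarrow\ v\in A(t).
\]
Whether $\Gamma$ is flagged can be decided from at most $|B|+2$ values of $t$. If it is flagged, the factor $v$ with $y_{\Gamma,v}=1$ can be found from at most $\lceil\log K\rceil$ further values.
\end{lemma}

\begin{proof}
By monotonicity, $t(S)=t(S\cup U)$ for all $S\subseteq B$ exactly when $t$ does not depend on the factors in $U$. Write $\Gamma$ as $S_1\subset\dots\subset S_l$, where $l\le|B|+1$. Let $U_{\le v}$ and $U_{<v}$ be the elements of $U$ that are at most $v$ and less than $v$. With the convention $t(S_0\cup U)=0$, put
\[
y_{\Gamma,v}(t)=\sum_{i=1}^l\{t(S_i\cup U)-t(S_{i-1}\cup U)\}\{t(S_i\cup U_{\le v})-t(S_i\cup U_{<v})\}.
\]
The first factor selects the least $i$ with $t(S_i\cup U)=1$, if there is one. The chain is flagged exactly when this $i$ exists and $t(S_i)=0$. The second factor lies in $\{0,1\}$, equals one only if $v$ is active, and sums over $v$ to $t(S_i\cup U)-t(S_i)$. This proves the displayed claims. To evaluate the flag, read all the $t(S_i\cup U)$ and then the selected $t(S_i)$. Binary search over the initial segments of $U$ then finds $v$.
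\end{proof}

Fix $j$ and $1\le k\le K$. For $0\le b\le k$, let $q_b:\{0,\dots,W_b\}\to[0,1]$ satisfy $q_b(0)=1$ and $q_b(z)\le\delta_b$ for $z\ge1$. Define functions $p_B$ on $\Ty$ by $p_B=1/(2k+2)$ when $|B|=k+1$, and by
\begin{equation}
\label{eq:rec}
p_B=q_b(Z_B)\,\phi_j(B)+\frac{1-q_b(Z_B)}{Z_B}\sum_{\Gamma,v}y_{\Gamma,v}\,p_{B\cup\{v\}}
\end{equation}
when $|B|=b\le k$. The second term is zero when $Z_B=0$.

\begin{lemma}
\label{lem:search}
For every $t\in\Ty$,
\[
|p_\emptyset(t)-R_j(t)|\le\frac{\I\{k<K\}}{2k+2}+\sum_{b=0}^k\frac{\delta_b}{\max(b,1)}.
\]
If the $q_b$ are polynomials, then $p_\emptyset$ is a polynomial in the type of degree at most $2\sum_b\deg q_b$.
\end{lemma}

\begin{proof}
Fix $t$ and run the following random search from $B=\emptyset$. At a set of size $b\le k$, stop with probability $q_b(Z_B)$ and output $\phi_j(B)$. Otherwise choose a flagged chain uniformly and add its factor $v$ to $B$. On reaching size $k+1$, output $1/(2k+2)$. By \eqref{eq:rec}, the mean output is $p_\emptyset(t)$. By Lemma~\ref{lem:flag}, $B\subseteq A(t)$ throughout.

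A stop at $B=A(t)$ has no error. A stop at a set $B\ne A(t)$ of size $b\le k$ has probability at most $\delta_b$. Its error is at most $1/\max(b,1)$, since both $\phi_j(B)$ and $R_j(t)$ lie between zero and this number. Size $k+1$ can be reached only if $k<K$ and $0\le R_j(t)\le1/(k+1)$, and the error is then at most $1/(2k+2)$. This proves the inequality.

If $q_b$ is a polynomial, so is $\{1-q_b(z)\}/z$, with degree one less. Since $Z_B=\sum_{\Gamma,v}y_{\Gamma,v}$ has degree at most two, each step of \eqref{eq:rec} raises the degree by at most $2\deg q_b$.
\end{proof}

The next lemma is known \citep{kahn1996,buhrman1999}. We include the Chebyshev construction for completeness; see also \citet{sherstov2020}.

\begin{lemma}
\label{lem:or}
For integers $W,r\ge1$, there is a polynomial $q$ of degree at most $14\sqrt{Wr}$ with $q(0)=1$ and $0\le q(z)\le4^{-r}$ for $z=1,\dots,W$.
\end{lemma}

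\begin{proof}
For $1\le i\le\min(r,W)$, let $d_i=\lceil\sqrt{W/i}\rceil$, and let $\zeta_i$ be the largest zero of $\Ch_{d_i}$, so that $1-\zeta_i\le2/d_i^2$. The polynomial $\Ch_{d_i}\{1-z(1-\zeta_i)/i\}$ equals one at $0$, vanishes at $i$, and has absolute value at most one on $[0,W]$. The product of these polynomials has degree at most $4\sqrt{Wr}$.

If $r<W$, multiply it by $\Ch_d\{1+(r-z)/W\}/\Ch_d(1+r/W)$, where $d=\lceil2\sqrt{Wr}\rceil\le3\sqrt{Wr}$. The numerator has absolute value at most one on $[r,W]$. The denominator is at least $(1+\sqrt{r/W})^d/2\ge2^{2r-1}\ge2^r$, because $1+x\ge2^x$ on $[0,1]$. Let $q$ be the square of the resulting product.
\end{proof}

Choose $q_b$ by Lemma~\ref{lem:or} with parameters $W_b$ and $r+k-b$. Since $W_{k-i}\le(2/3)^{i-1}W_k$ and $r+i\le r(1+i)$, the degree of $p_\emptyset$ is at most
\[
28\sum_{i=0}^k\{W_{k-i}(r+i)\}^{1/2}\le C_1(rW_k)^{1/2}
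\]
for an absolute constant $C_1\ge1$. Since $1/\max(b,1)\le(k-b+1)/k$, the sum in Lemma~\ref{lem:search} is at most $k^{-1}4^{-r}\sum_{i\ge0}(i+1)4^{-i}\le2\cdot4^{-r}/k$. Consequently, for integers $r\ge1$ and $1\le k\le K$,
\begin{equation}
\label{eq:upper}
w_K(m)\le\frac{\I\{k<K\}}{k+1}+\frac{4^{1-r}}k\qquad\text{whenever }C_1^2\,rW_k\le m^2.
\end{equation}

\subsection{Hiding an Active Factor}
\label{s:lower}

\begin{lemma}
\label{lem:hide}
Fix an active-set rule and $2\le k\le K$. There are a factor $j$, a number $\alpha\ge1/k$, and types $t_x\in\Ty$ indexed by $x\in\{0,1\}^{W_{k-1}}$, such that $R_j(t_x)=\alpha\,\I\{x\ne0\}$. For each $S$, the map $x\mapsto t_x(S)$ is a constant or a single coordinate of $x$.
\end{lemma}

\begin{proof}
Take $B$ of size $k$ and $j\in B$ with $\alpha=\phi_j(B)\ge1/k$. Put $h=\lfloor(k-1)/2\rfloor+1$, so that $1\le h\le k-1$. Exactly $W_{k-1}$ of the $h$-subsets of $B$ contain $j$. Let $t_x$ be the $(B,h)$-layer type with values $x$ on these subsets and value one on the other $h$-subsets. Then $t_0=\theta_j$. For $i\ne j$, the type $\theta_i$ vanishes on an $h$-subset containing $i$ but not $j$, so it is not among the $t_x$. Now apply Lemma~\ref{lem:layer}.
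\end{proof}

We choose the distribution of $x$ by moment matching, as in lower bounds for estimating the number of unseen species \citep{wuyang2019}. For a distribution $\mu$ on $[0,1]$, a \emph{$\mu$-sequence} is obtained by drawing $u$ from $\mu$ and then drawing independent Bernoulli$(u)$ bits.

\begin{lemma}
\label{lem:moment}
Let $1\le d\le m$ be integers and let $0<\eta<1$. There are distributions $\mu_0,\mu_1$ on $[0,1]$ with the following properties.

(a) The laws of the $\mu_0$- and $\mu_1$-sequences of length $m$ are within total variation distance $2^{-d}$, and they are equal if $d=m$.

(b) For every integer $W\ge1$,
\[
\int(1-u)^W\,d(\mu_0-\mu_1)(u)\ge1-2\eta-\exp\{-\eta W/(4emd)\}.
\]
\end{lemma}

\begin{proof}
Put $L=d/(4em)$ and $u_1=\eta L/d^2=\eta/(4emd)$. By Markov's inequality, $|p(u_1)-p(0)|\le2\eta\max_{[0,L]}|p|$ for polynomials $p$ of degree at most $d$. The Hahn--Banach and Riesz theorems give a signed measure $\lambda$ on $[0,L]$, of total variation norm at most $2\eta$, with $\int p\,d\lambda=p(u_1)-p(0)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts $\lambda^+$ and $\lambda^-$ have a common mass $a\le\eta$. Writing $\Delta_u$ for the point mass at $u$, set
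\[
\mu_0=(\Delta_0+\lambda^+)/(1+a),\qquad\mu_1=(\Delta_{u_1}+\lambda^-)/(1+a).
\]
These distributions have equal moments up to order $d$. The integral in (b) is at least $(1-e^{-Wu_1}-a)/(1+a)\ge1-2\eta-e^{-Wu_1}$.

In the multilinear expansion of the indicator of an event in $\{0,1\}^m$, each coefficient of degree $r$ has absolute value at most $2^r$. Given $u$, the probability of the event is therefore $\sum_{r\le m}a_ru^r$ with $|a_r|\le2^r\binom mr$. Its integrals under $\mu_0$ and $\mu_1$ differ by at most
\[
\sum_{d<r\le m}\binom mr(2L)^r\le\sum_{d<r\le m}(2emL/r)^r\le2^{-d}.
\]
The sum is empty if $d=m$.
\end{proof}

We combine the last two lemmas as follows. For large $m$ and $1\le d\le m$, let $\eta=1/\log m$, and let $k$ be least with $W_{k-1}\ge4emd/\eta^2$. Then $k=\log(md)+O(\log\log m)$, so $k\le K$ when $K\ge3\log m$. For $i=0,1$, let $\pi_i$ be the law of $t_x$ when $x$ is a $\mu_i$-sequence. Since $e^{-1/\eta}\le\eta$, every active-set rule has a factor $j$ with
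\begin{equation}
\label{eq:gap}
E_{\pi_1}R_j-E_{\pi_0}R_j\ge\frac{1-3\eta}k=\frac1{\log(md)}-O\!\left\{\frac{\log\log m}{(\log m)^2}\right\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:width}}
\label{s:width}

\emph{Parts (ii) and (iii).} With $d=m$, the distributions $\pi_0$ and $\pi_1$ are $m$-equivalent, because any $m$ values of $t_x$ involve at most $m$ of the exchangeable bits of $x$. Thus \eqref{eq:gap} gives the lower bound for every active-set rule. For the upper bound, use \eqref{eq:upper} with $r=\lceil\log\log m\rceil$ and $k=\lfloor\log\{m^2/(C_1^2r)\}\rfloor$. This gives $w_K(m)\le\{1+4(\log m)^{-2}\}/k$, where $k=2\log m-O(\log\log m)$.

\medskip\noindent\emph{Upper bound in (i).} If $m^2\ge C_1^2W_K$, use \eqref{eq:upper} with $k=K$ and $r=\lfloor m^2/(C_1^2W_K)\rfloor$, and note that $\log(2m)\le\log(2W_K)\le K$. If $m^2<C_1^2W_K$, it suffices to prove $w_K(m)=O\{1/\log(2m)\}$. This is trivial for bounded $m$. For large $m$, the choice $k=\lfloor\log m\rfloor$ satisfies $C_1^2W_k\le m^2$, hence also $k<K$, and \eqref{eq:upper} with $r=1$ gives $w_K(m)\le2/k$.

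\medskip\noindent\emph{Lower bound in (i).} For any $d\ge1$, apply Lemma~\ref{lem:moment} with both integer parameters equal to $d$ and with $\eta=1/8$. This gives laws $P_0,P_1$ on $\{0,1\}^{128d^2}$ that agree on every $d$ coordinates and satisfy
\[
P_0(0)-P_1(0)\ge3/4-e^{-4/e}\ge1/2.
\]
We insert such bits in Lemma~\ref{lem:hide}, setting unused coordinates to zero. Write $W=W_{K-1}$, so that $W\ge W_K/2$.

If $W\ge256m^2$, take $d=m$ and the least $k$ with $W_{k-1}\ge128m^2$. Then $k\le K$, $k=O\{\log(2m)\}$, and $w_K(m)\ge1/(2k)$, as required. In the remaining cases $W<256m^2$, and hence $K=O\{\log(2m)\}$.

If $256m\le W<256m^2$, take $d=\lfloor W/(256m)\rfloor$ and $s=\lceil m/d\rceil$. Then
\[
s\le2m/d\le1024m^2/W,\qquad128d^2s\le256md\le W.
\]
Let $Q_0$ and $Q_1$ be the uniform mixtures of $P_{i_1}\otimes\dots\otimes P_{i_s}$ over the binary strings $(i_1,\dots,i_s)$ with even and odd sum. Then $Q_0-Q_1=2^{1-s}(P_0-P_1)^{\otimes s}$. Any $m$ coordinates meet one of the $s$ blocks in at most $d$ places, so $Q_0$ and $Q_1$ agree on them. Also $Q_0(0)-Q_1(0)\ge2^{1-2s}$. Lemma~\ref{lem:hide} with $k=K$ gives $w_K(m)\ge2^{1-2s}/K$, which has the required form.

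Finally, if $W<256m$, then $W_K\le512^2m^2/W_K$, and \eqref{eq:tiny} suffices. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{s:minimax}

Write $\ell=\log m$ and take $m$ large. Note that $\ell\le\log M\le2\ell$.

\medskip\noindent\emph{Lower bound.} Use $\pi_0$ and $\pi_1$ from \eqref{eq:gap} with $d=\min(m,\lceil2\log n\rceil)$, so that $\log(md)=\log M+O(1)$. Given an individual's value of $u$, the bits of $x$ are independent and identically distributed. Any adaptive design can therefore be simulated from one $\mu_i$-sequence of length $m$ per individual, by answering each request for a new coordinate of $x$ with the next unused bit. By Lemma~\ref{lem:moment}(a), the two laws of the data are equal if $d=m$, and otherwise are within total variation distance $n2^{-d}\le1/n$.

By the triangle inequality, the mean absolute errors of any estimator under $\pi_0$ and $\pi_1$ sum to at least $1-1/n$ times the gap in \eqref{eq:gap}. One of them is at least half of this amount. This proves the lower bound for every active-set rule.

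\medskip\noindent\emph{Upper bound.} Choose new parameters
\[
d=\max\left\{1,\left\lfloor\frac{\min(m,\log n)}{\ell^3}\right\rfloor\right\},\qquad
g=\left\lfloor\frac m{8\ell^2d}\right\rfloor,\qquad
k=\left\lfloor\log\frac{d^2g}{\ell^2}\right\rfloor.
\]
Then $g\ge1$ and $M/(32\ell^5)\le d^2g\le M$. Hence $k=\log M-O(\log\ell)$ and $k+2\le2\ell$. Define
\[
Q(u)=\frac{(1-u)\{1-\Ch_d(1-2u)\}}{2d^2u}=\sum_{i=0}^dc_iu^i.
\]
Since $\Ch_d'(1)=d^2$, we have $c_0=1$. On $(0,1]$, Markov's inequality and $|\Ch_d|\le1$ give $0\le Q(u)\le\min\{1,(1-u)/(d^2u)\}$. The zeros of $\Ch_d(1-2u)$ are positive, so its coefficients alternate in sign and their absolute values sum to $\Ch_d(3)\le6^d$. Thus $\sum_i|c_i|\le6^d$.

For one individual, define statistics $V_B$ recursively, starting from $B=\emptyset$. If $|B|=k+1$, put $V_B=1/(2k+2)$. If $|B|=b\le k$, draw $d$ groups of $g$ chains, all independently and uniformly from the partition for $B$. Let $I_i$ indicate that group $i$ contains a flagged chain, and put
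\[
\gamma=1+\sum_{i=1}^dc_iI_1\cdots I_i.
\]
If $I_1=0$, then $\gamma=1$, and we stop with $V_B=\phi_j(B)$. Otherwise let $v$ be the factor belonging to the first flagged chain of group one, and continue with fresh randomness by setting
\[
V_B=\gamma\,\phi_j(B)+(1-\gamma)V_{B\cup\{v\}}.
\]
The same observations serve for all $j$. By Lemma~\ref{lem:flag}, their number is at most
\[
(k+1)\{dg(k+2)+\lceil\log K\rceil\}\le m/2+2m/5+2\ell\le m.
\]
Let $\widehat R_j$ be the average of $V_\emptyset$ over the $n$ individuals.

Given the type, the $I_i$ are independent, so $E\gamma=q_b(Z_B)$ with $q_b(z)=Q\{1-(1-z/W_b)^g\}$. Given $I_1=1$ and the other indicators, the selected chain is uniform among the flagged chains. Hence the conditional means of the $V_B$ satisfy \eqref{eq:rec}. For $u=1-(1-z/W_b)^g$, Bernoulli's inequality gives $u\ge(1-u)gz/W_b$. Therefore $q_b(z)\le W_b/(d^2g)$ for $z\ge1$. By Lemma~\ref{lem:search}, the absolute bias of $\widehat R_j$ is at most
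\[
\frac1{2k+2}+\frac{2^{k+1}}{d^2g}\le\frac1{2k+2}+\frac2{\ell^2}.
\]

If $d=1$, then $\gamma=1-I_1$ and $0\le V_\emptyset\le1$, so the standard deviation of $\widehat R_j$ is at most $n^{-1/2}\le\ell^{-2}$. If $d\ge2$, then $d\le\ell^{-3}\log n$. Since $|\gamma|+|1-\gamma|\le13^d$, we have
\[
|V_\emptyset|\le13^{d(k+1)}\le n^{8/\ell^2}\le n^{1/4}.
\]
The standard deviation is then at most $n^{-1/4}\le2^{-\ell^3/2}\le\ell^{-2}$. In both cases,
\[
E\bigl|\widehat R_j-R_j(\Ev)\bigr|\le\frac1{2k+2}+\frac3{\ell^2}=\frac1{2\log M}+O\!\left(\frac{\log\ell}{\ell^2}\right),
\]
which completes the proof. \qed

\end{document}
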